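# Dimension-free Gaussian approximation from the MAP–CM gap in log-concave Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance between the maximum *a posteriori* (MAP) and conditional mean (CM) estimates is studied for linear inverse problems with Gaussian noise and a log-concave prior. Suppose that the forward matrix is injective and that, for all data, the two estimates of every linear functional differ by at most $\delta$ posterior standard deviations. Then the posterior law of every linear functional is within $C\delta^{1/3}$ of a Gaussian in total variation, with an absolute constant $C$. The same bound holds for the prior and its posteriors if the agreement is assumed for all matrices with a given number of rows. In either setting, if $\delta\to0$ as the discretization is refined, every weak limit of the posteriors is Gaussian. For injective matrices in a fixed dimension $n\ge2$, the optimal rate is $\delta\log(1/\delta)$. The main tool is a sharp dimension-free skewness inequality for densities with self-concordant potentials.

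## 1. Introduction

We prove that uniform agreement of the two standard Bayesian estimates forces a log-concave model to have nearly Gaussian marginals. The result has three features. First, it is quantitative. Second, its constant is independent of the number of unknowns, so it survives refinement of the computational grid. Third, the prior need not be smooth, and it may include $\ell^1$ terms and convex constraints.

Consider the measurement model
$$m=Af+\epsilon, \tag{1.1}$$
where $f\in\mathbb R^n$, $A$ is a $k\times n$ matrix and $\epsilon\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$ fixed. The prior is a *log-concave* probability density $e^{-R}$, meaning that $R:\mathbb R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. The posterior density is
$$\pi_{\rm post}(f\mid m)\propto\exp\Big(-\frac1{2\sigma^2}|Af-m|^2-R(f)\Big). \tag{1.2}$$
Denote its mean by $f^{\rm CM}$, its covariance by $\Gamma$ and a maximizer by $f^{\rm MAP}$. All three depend on $m$. The *gap* of the model is
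$$\delta(A)=\sup_{m\in\mathbb R^k}\ \min_{f^{\rm MAP}}\big|\Gamma^{-1/2}(f^{\rm MAP}-f^{\rm CM})\big|. \tag{1.3}$$
Thus $\delta(A)\le\delta$ says that the two estimates of each functional $\theta\cdot f$, such as a pixel value or a wavelet coefficient, differ by at most $\delta$ posterior standard deviations.

The compatibility of the two estimates is a central issue in discretization-invariant inversion. For the one-dimensional total variation prior, Lassas and Siltanen [17] showed that the scaling which makes the CM estimates converge gives a Gaussian limit and trivial MAP estimates. Besov priors [16] have non-Gaussian limits. Kolehmainen, Lassas, Niinimäki and Siltanen [15] computed both estimates for the $B^1_{11}$ prior and found them unexpectedly close for large prior parameters. They remarked that such agreement is understood only in the Gaussian case. This raises the question of whether a log-concave model can remain non-Gaussian at high resolution while its MAP estimate reliably reproduces its CM estimate. We answer negatively, both for an injective matrix and for agreement over all matrices with a given number of rows.

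The two estimates are compared from the viewpoint of decision theory in [6, 22]. A CM estimate can be represented as the MAP estimate of a *different* prior, exactly in Gaussian denoising [12] and asymptotically in parametric models [21]. Liu [19] showed that, for a nontrivial compactly supported prior, no single regularizer does this at two noise levels. He also characterized Gaussian priors using infinitely many noise levels. Gaussian laws are characterized by linearity of an estimate in [18], and stability results of that kind appear in [2]. Here there is one noise level, and no form is assumed for either estimate. We know of no earlier dimension-free bound that deduces Gaussianity from (1.3).

The difficulty is that the gap is a vector, while skewness is a tensor. To leading order the gap sees only the trace of the third derivative of $\log\pi_{\rm post}$. Setting this trace to zero gives the Monge–Ampère equation, which has many nonquadratic local solutions when $n\ge2$. A global argument is therefore needed.

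Our argument uses self-concordance [20]. Bubeck and Eldan [5] proved that the logarithmic Laplace transform of a log-concave density is self-concordant with constant $2$. We prove that if the potential has constant $\eta$, then the transform has the smaller constant $\eta/\sqrt{1+\eta^2/4}$, and that this is sharp. A small gap makes the model an approximate fixed point of a Legendre transform followed by a logarithmic Laplace transform, and so forces $\eta$ to be small. The estimates of Calabi [7] and Hildebrand [13] for the cubic form of Monge–Ampère potentials are differential counterparts of this mechanism.

Section 2 states the results, and section 3 collects preliminaries. The skewness inequality is proved in section 4 and applied in section 5. Sections 6 and 7 discuss and summarize the findings. The appendices contain the fixed-dimensional rate and the examples.

Throughout, $C$ and $c$ are positive constants that may differ between occurrences. They are absolute unless a dependence is indicated.

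## 2. Gaussian approximation and a discretization dilemma

### *2.1. The discrete case*

For a random vector $Y$, let $\mathcal D(Y)$ be the total variation distance between its law and the Gaussian law with the same mean and covariance.

**Theorem 1.** *There is an absolute constant $C$ such that the following statements hold for all $n,k\ge1$, $\sigma>0$, $\delta\ge0$ and every log-concave prior on $\mathbb R^n$.*

*(i) If $A$ is injective and $\delta(A)\le\delta$, then under the posterior (1.2), for every $m$,*
$$\sup_{\theta\ne0}\mathcal D(\theta\cdot f)\le C\delta^{1/3}. \tag{2.1}$$

*(ii) If $\delta(A)\le\delta$ for every $k\times n$ matrix $A$, then (2.1) holds under the prior and under each of the posteriors (1.2).*

In (ii), the number of measurements may be much smaller than $n$. Even $k=1$ is allowed.

**Theorem 2.** *For a log-concave prior and an injective $A$ with $\delta=\delta(A)>0$, every posterior satisfies*
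$$\mathcal D(f)\le C_n\,\delta\log(2+1/\delta). \tag{2.2}$$
*For each $n\ge2$ there are such models with $\delta\to0$ and $\mathcal D(f_1)\ge c_n\delta\log(1/\delta)$ at $m=0$. There are also such models with $n\to\infty$, $\delta\to0$ and $\mathcal D(f)\to1$ at $m=0$.*

The last assertion shows that a dimension-free bound like (2.1) cannot hold for the joint law of all the unknowns.

### *2.2. The continuum case*

**Corollary 1.** *Consider log-concave models on $n$-dimensional subspaces of a separable Banach space. Suppose that they satisfy the hypothesis of theorem 1(i) or 1(ii) with $\delta=\delta_n$, and that their posteriors for some data $m_n$ converge weakly to a probability measure $\mu$. If $\liminf\delta_n=0$, then $\mu$ is Gaussian, possibly degenerate.*

**Proof.** Pass to a subsequence with $\delta_n\to0$ and let $\ell$ be a continuous linear functional. By (2.1), the laws of $\ell(f)$ differ from Gaussian laws by $o(1)$ in total variation. The law of $\ell$ under $\mu$ is thus a weak limit of Gaussian laws, and hence Gaussian. ∎

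## 3. Log-concave densities and self-concordant potentials

### *3.1. Log-concave densities*

We call $V$ the *potential* of a density proportional to $e^{-V}$. A density is *isotropic* if it has mean zero and identity covariance. The skewness $\operatorname{sk}(Y)$ is the third moment of the standardized variable $Y$. We use three known facts.

* **(L1)** Marginals of log-concave densities are log-concave. A standardized real log-concave variable $Z$ satisfies $\mathbb EZ^6\le C$ and $|\mathbb EZ^3|\le2$ [4, 5].
* **(L2)** Isotropic log-concave densities on $\mathbb R^n$ are bounded by $C_ne^{-|x|/C_n}$. Every sequence of them has a subsequence converging almost everywhere to such a density [4, 8].
* **(L3)** Suppose that a density on an open convex set has potential $W+K$, where $W\in C^2$, $D^2W>0$ and $K$ is convex. Then every locally Lipschitz, square integrable $\varphi$ satisfies
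$$\operatorname{Var}\varphi\le\mathbb E[\nabla\varphi\cdot(D^2W)^{-1}\nabla\varphi].$$

The last statement is the Brascamp–Lieb inequality [3]. Nonsmooth $K$ is covered by exhausting the domain with bounded convex sets and mollifying $K$.

### *3.2. Self-concordance*

For a convex function $W$, write $|h|_x^2=h\cdot D^2W(x)h$.

**Definition 1.** *A convex function $W:\mathbb R^n\to(-\infty,\infty]$ is $\eta$-self-concordant if its domain is open and nonempty, $W$ is $C^2$ there, and the following holds. Whenever $x\in\operatorname{dom}W$ and $t=\eta|h|_x/2<1$, we have $x+h\in\operatorname{dom}W$ and*
$$(1-t)^2D^2W(x)\le D^2W(x+h)\le(1-t)^{-2}D^2W(x). \tag{3.1}$$

For lower semicontinuous convex functions that are $C^3$ on an open domain, this is equivalent to
$$|D^3W(x)[h,h,h]|\le\eta|h|_x^3. \tag{3.2}$$
If in addition $D^2W>0$, then the Legendre transform $W^*$ is also $\eta$-self-concordant [20, theorems 2.1.1 and 2.4.1].

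The following properties come directly from (3.1). The class is preserved by affine substitutions and by adding convex quadratic polynomials. The kernel of $D^2W(x)$ is independent of $x$, and the domain is invariant under translations in that kernel. In particular, $D^2W>0$ if $e^{-W}$ is integrable. On a line along which $W''\ne0$,
$$r=(W'')^{-1/2}\text{ is }\tfrac\eta2\text{-Lipschitz and tends to }0\text{ at finite endpoints of the domain.} \tag{3.3}$$
Consequently $W\to\infty$ at such endpoints.

**Lemma 1.** *Suppose that $\eta$-self-concordant functions $W_j$ converge on a dense subset of $\mathbb R^n$ to a proper lower semicontinuous convex function $W$ whose domain has interior points. Then $W$ is $\eta$-self-concordant, and $W_j\to W$ in $C^2_{\rm loc}(\operatorname{dom}W)$.*

**Proof.** By convexity, the convergence is locally uniform on $\Omega=\operatorname{int}\operatorname{dom}W$. By (3.3), with $|h|_x$ computed for $W_j$,
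$$W_j(x+h)+W_j(x-h)-2W_j(x)\ge\int_{-1}^1\frac{(1-|t|)\,dt}{(|h|_x^{-1}+\eta|t|/2)^2}.$$
The right side tends to infinity with $|h|_x$. Hence the Hessians are locally uniformly bounded on $\Omega$, and they are equicontinuous by (3.1). This gives $C^2_{\rm loc}$ convergence.

If $x\in\Omega$ and $\eta|h|_x<2$ for $W$, then (3.1) bounds $W_j$ near $x+h$ uniformly for large $j$. Thus $x+h\in\Omega$, and (3.1) passes to the limit. Finally, $W\to\infty$ along segments ending on $\partial\Omega$, so $\operatorname{dom}W=\Omega$. ∎

**Lemma 2.** *Let $X\in\mathbb R^d$ have an $\eta$-self-concordant potential $W$ with minimizer $x_0$. Then $\mathcal D(X)\le C_d\eta$. For $\eta\le c_d$,*
$$\Big|\log\int e^{W(x_0)-W}\,dx-\tfrac d2\log2\pi+\tfrac12\log\det D^2W(x_0)\Big|\le C_d\eta. \tag{3.4}$$

**Proof.** We may assume that $\eta$ is small, $x_0=0$, $W(0)=0$ and $D^2W(0)=I$. For $|x|\le1/\eta$, (3.1) gives $|W-|x|^2/2|\le\eta|x|^3$ and $W\ge|x|^2/8$. Outside that ball, convexity gives $W\ge|x|/(8\eta)$. Hence
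$$\int(1+|x|^2)\,|e^{-W}-e^{-|x|^2/2}|\,dx\le C_d\eta,$$
which implies both claims. ∎

## 4. A sharp skewness inequality

**Theorem 3.** *Let $X\in\mathbb R^n$ have an $\eta$-self-concordant potential. For every $\theta\ne0$,*
$$|\operatorname{sk}(\theta\cdot X)|\le\frac{\eta}{\sqrt{1+\eta^2/4}},\qquad \mathcal D(\theta\cdot X)\le C\eta. \tag{4.1}$$
*For $\eta>0$, the gamma law with shape $1+4/\eta^2$ gives equality in the first bound.*

If $\eta=0$, then $X$ is Gaussian. We assume below that $\eta>0$.

### *4.1. Reduction to dimension two*

Classical localization [11] truncates densities and so destroys self-concordance. We instead perturb an extremal density by one step of Eldan's stochastic localization [9]. As in [10], the direction of the step is chosen to preserve given moments.

**Proposition 1.** *Let $\psi\in C^1(\mathbb R)$ have a derivative of polynomial growth. Consider $\mathbb E\psi(Z)$, where $Z$ is a standardized linear functional of a vector in $\mathbb R^n$ with an $\eta$-self-concordant potential. This quantity is at most its supremum over dimensions one and two. If $\psi(z)=z^3$, it is at most its supremum in dimension one.*

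**Proof.** Consider triples $(p,Q,\theta)$ such that $p=e^{-V}$ is a probability density, $Q$ is positive semidefinite, $\theta\ne0$, and
$$W(x)=V(x)-\tfrac12x\cdot Qx$$
is $\eta$-self-concordant. Let $X\sim p$ and let $Z$ be the standardization of $\theta\cdot X$. For $\beta>0$, put
$$J(p,Q,\theta)=\mathbb E\psi(Z)+\beta\operatorname{tr}(Q\operatorname{Cov}X).$$
This functional is invariant under affine changes of coordinates.

*Existence of a maximizer.* We may restrict to isotropic $p$ and $|\theta|=1$. Since $D^2V\ge Q$, we have $Q(D^2V)^{-1}Q\le Q$. Applying (L3) to $\varphi(x)=Qv\cdot x$ gives $|Qv|^2\le v\cdot Qv$ for all $v$. Hence $0\le Q\le I$. By (L2) and lemma 1, the restricted set of triples is sequentially compact and $J$ is continuous on it. Fix an isotropic maximizer with $|\theta|=1$, so that $Z=\theta\cdot X$.

*Second variation.* Set
$$E=\operatorname{span}\{\theta,\ \mathbb E[Z^2X]\}.$$
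Let $u\perp E$ be a unit vector and put $\xi=u\cdot X$. Then $\mathbb E\xi=\mathbb E\xi Z=\mathbb E\xi Z^2=0$. For real $s$, the triple $(p_s,Q_s,\theta)$ with
$$p_s\propto p\,e^{s\xi-s^2\xi^2/2},\qquad Q_s=Q+s^2uu^T$$
is admissible. Since $|e^{t-t^2/2}-1-t|\le C|t|^3$ for all real $t$, every function $\phi$ of polynomial growth satisfies
$$\mathbb E_s\phi=\mathbb E\phi+s\,\mathbb E[\phi\xi]+O(|s|^3).$$
Thus the mean and variance of $\theta\cdot X$ change by $O(|s|^3)$, while
$$\operatorname{Cov}_sX=I+s\,\mathbb E[\xi XX^T]-s^2uu^T+O(|s|^3).$$
For some number $b$, it follows that
$$J(p_s,Q_s,\theta)=J(p,Q,\theta)+bs+\beta s^2(1-u\cdot Qu)+O(|s|^3).$$
Maximality gives $u\cdot Qu\ge1$. Since $0\le Q\le I$, we obtain $Qu=u$ and $Q\ge uu^T$.

*Splitting.* Now $u\cdot(D^2V)^{-1}u\le1$ throughout the domain. By (L3), its expectation is at least $\operatorname{Var}\xi=1$. At some point $x$, therefore, the vector $v=(D^2V(x))^{-1}u$ satisfies $u\cdot v=1$. Then
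$$1=v\cdot D^2V(x)v\ge v\cdot D^2W(x)v+(u\cdot v)^2,$$
so $v$ lies in the kernel of $D^2W$.

This kernel is constant. Hence the domain is invariant in the direction $v$, and $D^2V\,v=Qv=u$ everywhere. In other words, $\partial_vV(x)=u\cdot x+b_0$ for a constant $b_0$. Integration by parts along lines gives $\mathbb E\,\partial_vV=0$ and $\mathbb E[X\partial_vV]=v$. By isotropy, $b_0=0$ and $v=u$.

We have shown that $\partial_uV(x)=u\cdot x$ for every $u\perp E$. Writing $P_E$ for the orthogonal projection, we get
$$V(x)=V(P_Ex)+\tfrac12|x-P_Ex|^2.$$
So $P_EX$ has the $\eta$-self-concordant potential $V|_E$, and $\theta\in E$. The maximum of $J$ is therefore at most $\beta n$ plus the supremum of $\mathbb E\psi(Z)$ in dimension $\dim E\le2$. If $\psi(z)=z^3$, maximality over unit vectors $\theta$ makes $\mathbb E[Z^2X]$ parallel to $\theta$, and then $\dim E=1$.

Every density in the proposition is admissible with $Q=0$. Letting $\beta\to0$ completes the proof. ∎

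Apply proposition 1 to smooth compactly supported $\psi$ with $0\le\psi\le1$, and use lemma 2 with $d\le2$. This proves the second bound in (4.1).

### *4.2. The one-dimensional case*

It remains to bound the third moment of a standardized density $p=e^{-V}$ on an interval $I$. We count sign changes, as in [14]. Put $a=4/\eta^2$ and $z_0=-\sqrt{a+1}$. The standardized gamma density
$$g(z)\propto(z-z_0)^ae^{z_0z},\qquad z>z_0,$$
has an $\eta$-self-concordant potential. Its third moment is $2/\sqrt{a+1}$, which is the first bound in (4.1).

Let $r=(V'')^{-1/2}$ and $r_0=(z-z_0)/\sqrt a$. By (3.3), $r-r_0$ is nonincreasing. On $I\cap(z_0,\infty)$,
$$(\log(g/p))''=r^{-2}-r_0^{-2}.$$
So the $C^2$ function $\log(g/p)$ is first concave and then convex, with either part possibly absent. The signs of $g-p$ there form a subsequence of $-,+,-,+$.

The same pattern holds on the whole line. To the right of $I$ the sign is $+$. If $\inf I<z_0$, the additional sign on the left is $-$. If $\inf I>z_0$, then (3.3) gives $r\le r_0$ on $I$. In that case $\log(g/p)$ is convex, and the complete pattern is a subsequence of $+,-,+$.

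The function $g-p$ is orthogonal to all polynomials of degree at most two. Unless it vanishes, it must therefore change sign exactly three times, say at $z_1<z_2<z_3$. Hence
$$\int z^3(g-p)\,dz=\int(z-z_1)(z-z_2)(z-z_3)(g-p)\,dz\ge0.$$
Reflection gives the lower bound on the skewness. Together with proposition 1, this proves theorem 3. ∎

## 5. From the gap to Gaussian marginals

### *5.1. Tilted densities*

Let $V$ be convex and lower semicontinuous, with $0<\int e^{-V}<\infty$. Define
$$\Lambda(y)=\log\int e^{y\cdot x-V(x)}dx,\qquad p_y(x)=e^{y\cdot x-V(x)-\Lambda(y)}.$$
A convex function with full-dimensional domain is the potential of a probability density exactly when it is coercive. Hence $\Theta=\operatorname{dom}\Lambda$ equals $\operatorname{int}\operatorname{dom}V^*$.

For $y\in\Theta$, the set of modes of $p_y$ is $\partial V^*(y)$. The first three derivatives of $\Lambda$ are the mean, covariance and third central moment of $p_y$. The map $\nabla\Lambda$ is a diffeomorphism from $\Theta$ onto $\Omega=\operatorname{int}\operatorname{dom}V$ [1, chapter 9].

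Put
$$\eta=\sup\{|\operatorname{sk}(\theta\cdot X)|:\ X\sim p_y,\ y\in\Theta,\ \theta\ne0\},\qquad W=\Lambda^*. \tag{5.1}$$
By (L1), $\eta\le2$. By (3.2), both $\Lambda$ and $W$ are $\eta$-self-concordant, and $\operatorname{dom}W=\Omega$. The function $W$ is the potential whose tilted modes are the means of $p_y$, as in [12].

Our hypothesis is that each $p_y$, $y\in\Theta$, has a mode $x$ with
$$\big|(D^2\Lambda(y))^{-1/2}(x-\nabla\Lambda(y))\big|\le\delta\le\tfrac14. \tag{5.2}$$
It then holds for every mode, because $\partial V^*(y)$ is the convex hull of limits of gradients at nearby points [23, theorem 25.6].

### *5.2. Comparison with a self-concordant model*

**Lemma 3.** *Assume (5.2). Let $q$ be a convex polynomial of degree at most two with $e^{-V-q}$ integrable. Then $p\propto e^{-V-q}$ and $\tilde p\propto e^{-W-q}$ are probability densities at total variation distance at most $2\delta$. For every nonzero linear functional, passing from $p$ to $\tilde p$ changes the skewness and the logarithm of the standard deviation by at most $C\delta$. It changes the mean by at most $C\delta$ standard deviations.*

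**Proof.** We first show that every $y\in\partial V(x)$ belongs to $\Theta$. Otherwise $y\in\partial\Theta$. Since $0\in\Theta$, the function $\ell(t)=\Lambda(ty)$ is finite for $0\le t<1$. By (3.3), $r=(\ell'')^{-1/2}$ is 1-Lipschitz and tends to zero as $t\to1$. Since $\ell''\ge(1/r)'$,
$$\ell'(t)\ge\ell'(0)+1/r(t)-1/r(0).$$
By (5.2), a mode $x_t$ of $p_{ty}$ satisfies $y\cdot x_t\ge\ell'(t)-\delta/r(t)\to\infty$. But monotonicity of $\partial V$ gives $y\cdot x_t\le y\cdot x$, a contradiction.

Next let $\varphi=W-V$ on $\Omega$, and take local norms with respect to $W$. At a point $x$ where $V$ is differentiable, set $y=\nabla V(x)$ and $\tilde x=\nabla\Lambda(y)$. Then $\nabla W(\tilde x)=y$, and (5.2) reads $|x-\tilde x|_{\tilde x}\le\delta$. By (3.1),
$$|x-\tilde x|_x\le\rho:=\delta/(1-\delta).$$
The average of $D^2W$ on the segment between these points is at most $(1-\rho)^{-1}D^2W(x)$. Since $\nabla\varphi(x)=\nabla W(x)-\nabla W(\tilde x)$, we obtain
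$$|(D^2W)^{-1/2}\nabla\varphi|\le\frac\rho{1-\rho}\le2\delta\quad\text{almost everywhere on }\Omega. \tag{5.3}$$

The domains of $V^*$ and $W^*$ have the same closure. Hence $V$ and $W$ have the same recession function [23, theorem 13.3], and $e^{-W-q}$ is integrable. Interpolate by
$$\nu_\lambda\propto\exp(-(1-\lambda)V-\lambda W-q),\qquad0\le\lambda\le1.$$
The unnormalized densities are bounded by $e^{-V-q}+e^{-W-q}$, so probabilities and moments are continuous in $\lambda$. For $0<\lambda<1$, $\varphi$ has an exponential moment under $\nu_\lambda$. Differentiation, (L3) and (5.3) give
$$\frac d{d\lambda}\mathbb E_\lambda\phi=-\operatorname{Cov}_\lambda(\phi,\varphi),\qquad\operatorname{Var}_\lambda\varphi\le\frac{4\delta^2}\lambda \tag{5.4}$$
for measurable $\phi$ of polynomial growth. Taking $\phi$ to be an indicator function and integrating proves the total variation bound.

Let $\mu,s,\kappa$ be the mean, standard deviation and skewness of $\theta\cdot X$ under $\nu_\lambda$, and let $Z$ be its standardization. Their derivatives in $\lambda$ satisfy
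$$\frac{\mu'}s=-\operatorname{Cov}_\lambda(Z,\varphi),\qquad\frac{s'}s=-\tfrac12\operatorname{Cov}_\lambda(Z^2,\varphi),$$
$$\kappa'=-\operatorname{Cov}_\lambda\big(Z^3-3Z-\tfrac32\kappa Z^2,\varphi\big).$$
By (L1) and (5.4), each right side is at most $C\delta/\sqrt\lambda$ in absolute value. Integration proves the remaining claims. ∎

### *5.3. Proof of theorem 1*

Assume (5.2), and apply lemma 3 with $q(x)=-y\cdot x$, $y\in\Theta$. The potential of $\tilde p$ is $\eta$-self-concordant, so theorem 3 bounds its skewness. Taking the supremum in (5.1) yields
$$\eta\le\frac\eta{\sqrt{1+\eta^2/4}}+C\delta.$$
Since $1-(1+t)^{-1/2}\ge t/4$ on $[0,1]$, this gives $\eta^3/16\le C\delta$. Thus
$$\eta\le C\delta^{1/3}. \tag{5.5}$$

Now take any $q$ allowed in lemma 3. The potential $W+q$ is again $\eta$-self-concordant, so $\mathcal D(\theta\cdot X)\le C\eta$ under $\tilde p$. By lemma 3, passing to $p$ changes both the marginal and its moment-matched Gaussian by at most $C\delta$ in total variation. Hence
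$$\mathcal D(\theta\cdot X)\le C\delta^{1/3}\qquad\text{for }X\sim p\propto e^{-V-q}. \tag{5.6}$$

It remains to verify (5.2) in the two settings. We may assume $\delta\le1/4$, since (2.1) is otherwise trivial.

In case (i), take $V(x)=R(x)+|Ax|^2/(2\sigma^2)$. The posterior is $p_y$ with $y=A^Tm/\sigma^2$. These values of $y$ cover $\mathbb R^n$, so (5.2) is the assumption.

In case (ii), take $V=R$ and fix $y\in\Theta$. Let $A$ have first row $t\sigma y^T$ and all other rows zero, and let $m=(\sigma/t,0,\dots,0)$. The posterior is proportional to $p_y(x)e^{-t^2(y\cdot x)^2/2}$. As $t\to0$, its moments converge to those of $p_y$. Its modes remain bounded by coercivity, and their accumulation points are modes of $p_y$ by lower semicontinuity. This proves (5.2). Now use (5.6) with $q=0$ for the prior, and with $q=|Ax-m|^2/(2\sigma^2)$ for an arbitrary posterior. ∎

## 6. Discussion

Corollary 1 is a discretization dilemma for the whole log-concave class. In either setting of theorem 1, a non-Gaussian continuum limit requires the worst-case distance between the MAP and CM estimates to remain a fixed fraction of the posterior uncertainty. No choice of basis, convex penalty or resolution-dependent parameter avoids this. A fixed-dimensional statement, whether about exact agreement or of the form (2.2), would not imply it.

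There is also a computational consequence. In setting (i), let $v$ be the posterior variance of $\theta\cdot f$, and let $\delta>0$ be small. Change the data so that $y$ becomes $y+s\theta$, with $s\sqrt v$ of order $\delta^{1/3}$. By (3.1), (5.2) and (5.5), the difference quotient of $\theta\cdot f^{\rm MAP}$ equals $v(1+O(\delta^{2/3}))$. Together with (2.1), this shows that a uniformly small gap makes approximate credible intervals available from optimization alone.

Our hypotheses concern all data. They do not explain agreement at one data vector, as seen in the experiment of [15], which also uses a single non-injective matrix. Appendix B shows that neither injectivity nor log-concavity can be dropped from theorem 1(i). Finally, we have not determined the best dimension-free rate. It lies between $\delta\log(1/\delta)$ and $\delta^{1/3}$.

## 7. Conclusion

For log-concave priors, a MAP–CM gap of at most $\delta$ places every one-dimensional posterior marginal within $C\delta^{1/3}$ of a Gaussian, independently of the resolution. This holds when the gap is controlled for one injective matrix, or for all matrices with a given number of rows. The underlying reason is a sharp inequality: among self-concordant potentials with a given constant, the gamma law has the largest skewness in every dimension.

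## Appendix A. The sharp rate at a fixed resolution

In the appendices, constants may depend on $n$. Write $P_s\phi(x)=\mathbb E\phi(x+\sqrt s\,\zeta)$, where $\zeta$ has the standard Gaussian density $\gamma$. Fix a smooth radial cutoff $0\le\chi\le1$ that equals one on $|x|\le1/2$ and vanishes on $|x|\ge1$.

We use the notation of section 5. Lemmas 2 and 3 give $\mathcal D(f)\le C(\eta+\delta)$. To prove (2.2), it suffices to show that $\eta\le C\delta\log(1/\delta)$ for small $\delta$. If this fails, (5.5) yields a sequence of models, whose index we suppress, with
$$\eta\to0,\qquad\delta\log(1/\eta)=o(\eta). \tag{A.1}$$
After tilting $V$, assume that some functional has skewness at least $\eta/2$ under $p_0$. Choose coordinates and an additive constant so that $W(0)=0$, $\nabla W(0)=0$ and $D^2W(0)=I$.

Define
$$G(x)=\log\int e^{-W(x+z)+W(x)+\nabla W(x)\cdot z}\frac{dz}{(2\pi)^{n/2}}.$$
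As a function of $y=\nabla W(x)$, this is, up to a constant, the difference of the logarithmic Laplace transforms of $e^{-W}$ and $e^{-V}$. Lemma 3 and (3.4) therefore give
$$|\nabla G(x)\cdot h|\le C\delta|h|_x,\qquad G=-\tfrac12\log\det D^2W+O(\eta). \tag{A.2}$$

*The large scale.* The functions $\eta^2W(\cdot/\eta)$ are nonnegative, 1-self-concordant and uniformly bounded near zero. By compactness of convex functions [24, theorems 7.6 and 7.17] and lemma 1, a subsequence converges in $C^2_{\rm loc}(\operatorname{dom}u)$ to a 1-self-concordant function $u$. By (A.2) and $\delta/\eta\to0$, it satisfies $\det D^2u=1$.

The Hessian of $u$ is locally Lipschitz, so $u$ is smooth by elliptic regularity. Its Hessian metric is complete. Indeed, by (3.1), each ellipsoid $\{x+h:|h|_x\le1\}$ is compact in the domain, and a path from $x$ that leaves it has length at least $1/2$. Calabi's theorem [7] states that a smooth convex solution of $\det D^2u=1$ with complete Hessian metric is quadratic. Thus $u=|x|^2/2$.

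Put
$$w(x)=\chi(\eta x)\big(W(x)-\tfrac12|x|^2\big),\qquad\bar G(x)=\chi(\eta x)(G(x)-G(0)),$$
both extended by zero. The derivatives of $w$ up to order two vanish at zero, and
$$|D^3w|\le C\eta,\qquad|\nabla\bar G|\le C\delta,\qquad\sup|w|=o(\eta^{-2}). \tag{A.3}$$

*Linearization.* Let $b_x(z)=w(x+z)-w(x)-\nabla w(x)\cdot z$. Then
$$|b_x(z)|\le C\eta(|x|+|z|)|z|^2,\qquad\mathbb Eb_x(\zeta)=(P_1w-w)(x).$$
For $|x|,|z|\le c/\eta$ with $c$ small, the exponent defining $G$ is $-|z|^2/2-b_x(z)$, and $|b_x(z)|\le|z|^2/4$. By convexity, larger $z$ contribute $O(\eta^2)$, even with a polynomial weight. Expanding $e^{-b_x}$ and the logarithm gives
$$P_1w-w=-\bar G-G(0)+N,\qquad|N(x)|\le C\eta^2(1+|x|)^2 \tag{A.4}$$
for $|x|\le c/\eta$. The bound on $N$ also holds for larger $x$, since each other term is then $O(\eta|x|)$.

At $x=0$, the same expansion shows that the density proportional to $e^{-W}$ equals $\gamma(1-w+P_1w(0))$, with error $O(\eta^2)$ in $L^1((1+|x|^3)dx)$. Its mean is $O(\eta)$ and its covariance is $I+O(\eta)$. Its skewness in a unit direction $\theta$ is therefore
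$$-\mathbb E\big[((\theta\cdot\zeta)^3-3\theta\cdot\zeta)\,w(\zeta)\big]+O(\eta^2)=-\partial_\theta^3P_1w(0)+O(\eta^2).$$
By lemma 3 and the choice of $p_0$,
$$|D^3P_1w(0)|\ge\eta/2-o(\eta). \tag{A.5}$$

*Summation over scales.* Fix $\tau>0$ and set $T=\lfloor\tau^2/\eta^2\rfloor$. We have
$$P_1w=P_Tw-\sum_{s=1}^{T-1}P_s(P_1w-w).$$
Differentiating the Gaussian kernel and using (A.3) and (A.4) gives
$$|D^3P_Tw(0)|=o(\eta),\qquad|D^3P_s\bar G(0)|\le\frac{C\delta}s,\qquad|D^3P_sN(0)|\le\frac{C\eta^2}{\sqrt s}.$$
By (A.1), it follows that $|D^3P_1w(0)|\le C\tau\eta+o(\eta)$, with $C$ independent of $\tau$. For small $\tau$ this contradicts (A.5), and (2.2) is proved. ∎

## Appendix B. Sharpness and the role of the assumptions

### *B.1. The logarithmic factor*

Let $n\ge2$ and let $h(x)=x_1^3-3x_1x_2^2$, a harmonic polynomial. For a large integer $J$, set
$$w(x)=h(x)\sum_{j=1}^J\chi(2^{-j}x),\qquad\varepsilon=2^{-10J},\qquad V=\tfrac12|x|^2+\varepsilon w.$$
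Since $\|w\|_{C^2}\le C2^{3J}$, the function $V-|x|^2/4$ is the potential of a log-concave prior. With $A=I$ and $\sigma^2=2$, its posteriors are the densities $p_y$. Terms quadratic in $\varepsilon w$ and its first two derivatives are $o(\varepsilon)$. Hence, uniformly in $y$,
$$f^{\rm MAP}=y-\varepsilon\nabla w(y)+o(\varepsilon),\qquad f^{\rm CM}=y-\varepsilon\nabla P_1w(y)+o(\varepsilon),\qquad\Gamma=I+o(1).$$

The Laplacian of the $j$th summand of $w$ is supported in $2^{j-1}\le|x|\le2^j$, and its gradient is bounded independently of $j$. Thus $|\nabla\Delta w|\le C$. The identity $P_1w-w=\frac12\int_0^1P_s\Delta w\,ds$ now gives $\delta\le C\varepsilon$.

On the other hand, $|w-Jh|\le C|x|^3\log(2+|x|)$. Therefore
$$p_0=\gamma(1-\varepsilon Jh)+O(\varepsilon)\quad\text{in }L^1((1+|x|^2)dx).$$
Under $\gamma$, the polynomial $h$ is orthogonal to all polynomials of degree at most two. So $p_0$ has mean $O(\varepsilon)$ and covariance $I+O(\varepsilon)$. Since $\mathbb E[h(\zeta)\mid\zeta_1]=\zeta_1^3-3\zeta_1$, we obtain for large $J$
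$$\mathcal D(f_1)\ge c\varepsilon J\ge c\,\delta\log(1/\delta).$$
Here $\delta>0$ by theorem 1.

### *B.2. The joint law in high dimension*

Take $M=\lceil\varepsilon^{-2}/J\rceil$ independent copies of the two-dimensional model above. The gap is at most $C\varepsilon\sqrt M\to0$. At $m=0$, the Hellinger affinity between one block and its moment-matched Gaussian is at most $(1-c\varepsilon^2J^2)^{1/2}$. Affinities multiply, so
$$\mathcal D(f)\ge1-(1-c\varepsilon^2J^2)^{M/2}\to1.$$
This completes the proof of theorem 2. ∎

### *B.3. A single non-injective matrix*

On $\mathbb R$, let $V_1=x^2+\varepsilon b(x)$, where $b\ne0$ is smooth and compactly supported and $\varepsilon>0$ is small. Let $\Lambda$ be the logarithmic Laplace transform of $e^{-V_1}$. For a suitable constant, $V_0=\Lambda^*+\text{const}$ satisfies $\|V_0-V_1\|_{C^2}=O(\varepsilon)$.

Choose a smooth, even, compactly supported function $\omega\ge0$ that vanishes near zero but not identically. With $\zeta\sim\mathcal N(0,1)$, the equation
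$$\mathbb Ee^{-t(x)\omega(\zeta)}=e^{V_0(x)-V_1(x)}$$
defines a function $t$ with $\|t\|_{C^2}=O(\varepsilon)$. For small $\varepsilon$, the potential
$$R(x,z)=V_0(x)-\tfrac12x^2+\tfrac12z^2+t(x)\omega(z)$$
is uniformly convex. Take $A=(1\ \ 0)$ and $\sigma=1$. The posterior of $x$ is proportional to $e^{mx-V_1(x)}$, which is not Gaussian. Nevertheless, symmetry in $z$ and the definition of $V_0$ show that both estimates equal $(\Lambda'(m),0)$ for every $m$.

### *B.4. Priors that are not log-concave*

With the same $V_0$ and $V_1$, let $\rho=\frac12e^{V_0-V_1}$, which takes values in $[1/4,3/4]$. For $s>0$, put
$$K_s=\bigcup_{j\in\mathbb Z}[js,(j+\rho(js))s].$$
Use the prior proportional to $e^{x^2/2-V_0(x)}\mathbf 1_{K_s}(x)$, with $A=\sigma=1$. Every MAP estimate is within $s$ of $\Lambda'(m)$. As $s\to0$, Riemann sums show that the posterior mean and variance differ from $\Lambda'(m)$ and $\Lambda''(m)\ge c$ by $o(1)$, uniformly in $m$. Thus the gap tends to zero. But the moment-matched Gaussian gives mass at least $1/4-o(1)$ to the complement of $K_s$, so $\mathcal D(f)\ge1/4-o(1)$.
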